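\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}

\title{Tight Communication Bounds for Weighted Quantile Summaries\\ with Slowly Changing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training of gradient boosting decision trees (GBDT) calls for a weighted quantile summary in every boosting round, and the protocol of Huang and Yi builds each one from scratch. We determine how much can be saved when no weight changes by more than a factor $e^{\eta}$ per round. We work in their flat model, with $k$ nodes, one-way messages and known total weight, and we allow public coins. Let $U$ be the number of possible values, $\eps$ the error, $\delta$ the failure probability of a query, and $s$ the size of one summary per node. Suppose that $\eta\le 1/16$, that there are at least $1/\eta$ rounds, and that $C_0/\eta\le s\le U$ for a large constant $C_0$. Then the optimal number of bits per round is
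$\Theta\big(\eta\frac{\sqrt{k\log(1/\delta)}}{\eps}\log\frac{U}{\eta s}\big)$
for $e^{-k}\le\delta\le 1/3$, and
$\Theta\big(\eta\frac{k}{\eps}(\log^{3/2}\frac1\eta+\log(2\eps U))\big)$
for deterministic protocols. We also obtain the tight bound for every $\delta$ in between. The same method strengthens the lower bounds, in bits, for distributed rank tracking on long streams.
\end{abstract}

\section{Introduction}

Approximate tree learning \cite{xgboost} takes its candidate split points from a quantile summary in which each instance is weighted by the second derivative of the loss. For data held by $k$ nodes, Huang and Yi \cite{source} compute such a summary by sending $O(\sqrt{k\log(1/\delta)}/\eps)$ items. Their method solves the problem once, while training poses it again for every tree.

These successive problems are closely related. The feature values never change. For the logistic and exponential losses, the logarithm of the weight is a $1$-Lipschitz function of the prediction. So if a tree moves each prediction by at most $\eta$ (the learning rate times a bound on the leaf values), each weight changes by a factor of at most $e^{\eta}$. When $\eta\gg\eps$, an old summary may be invalid after a single round. We ask how cheaply it can be kept up to date, and answer the question up to a constant factor, under the conditions given in the abstract.

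\begin{itemize}
\item A one-way protocol with which $1/\eta$ rounds cost $O(\sqrt{k\log(1/\delta)}/\eps)$ words of $\log U$ bits, for $e^{-k}\le\delta\le1/3$. This is the bound that \cite{source} gives for one round. The protocol remains correct when the weights depend on earlier summaries, as they do in boosting.
\item A matching lower bound for every $0\le\delta\le1/3$. It has two terms. The term that grows from $\log(1/\eta)$ to $\log^{3/2}(1/\eta)$ as $\delta$ decreases holds even for interactive protocols.
\item Lower bounds for tracking ranks over distributed streams of length $N\ge(k/\eps)^{C_0}$. Randomized protocols need $\Omega(\frac{\sqrt k}{\eps}\log^{3/2}\frac{1}{\eps\sqrt k}\log N)$ bits when $\eps\sqrt k\le 1/C_0$, and deterministic ones need $\Omega(\frac k\eps\log^2\frac1\eps\log N)$ bits when $\eps\le1/C_0$.
\end{itemize}

The lower bounds for changing weights are worst-case over all weight sequences that obey the stated bound on change. We do not claim that greedy boosting produces the hard sequences.

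\section{Related Work}

A single summary can be built deterministically from $O(k/\eps)$ items \cite{xgboost}. Randomization replaces $k$ by $\sqrt k$ \cite{sensor,source}, and Woodruff and Zhang \cite{wz} prove a lower bound of $\Omega(\min\{\sqrt k/\eps,1/\eps^2\})$ bits. We know of no earlier bounds for a sequence of summaries whose weights change multiplicatively.

The nearest studied problem is rank tracking under insertions. Yi and Zhang \cite{yz} solve it deterministically with $O(\frac k\eps\log^2\frac1\eps\log N)$ words. Huang, Yi and Zhang \cite{hyz} solve it with $O(\frac{\sqrt k}{\eps}\log^{3/2}\frac1{\eps\sqrt k}\log N)$ words using randomization. The lower bounds in these papers are $\Omega(\frac k\eps\log N)$ and $\Omega(\frac{\sqrt k}\eps\log N)$ messages. Ours contain the missing logarithmic factors, but count bits, so a gap of one word length remains for that problem.

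For one deterministic encoder that sees the whole future, such questions concern metric entropy. The exponent $3/2$ is known there for bivariate functions with a bounded mixed derivative \cite{tem95,tem98}, through the small ball inequality of Talagrand \cite{talagrand}; see also \cite{bf}. Wei and Yi \cite{weiyi} obtain the exponent $2$ for planar range counting, and Blei, Gao and Li \cite{bgl} treat distribution functions in $L^2$. We borrow the Riesz product test of Hal\'asz \cite{halasz} and Temlyakov \cite{tem95} from this literature. That test finds a bad query for one encoder. We need a query that is bad for many nodes at once, with a prescribed probability, and we obtain it by a coupling argument. We also need a matching protocol that works online.

Our protocol uses the bucketizer of \cite{source} and a dyadic decomposition of time, as in \cite{hyz}. Its encoder is related to the unbiased randomizers of \cite{djw} and uses the complex Riesz product of \cite{sz}. The dependence on $U$ in the lower bound comes from the augmented indexing argument \cite{mnsw}.

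\section{Weighted Quantile Summary under Drift}

Each of $k$ nodes holds finitely many items with fixed values $v_i\in\{0,\dots,U-1\}$, not necessarily distinct. In round $\tau=0,\dots,T-1$ it learns their current weights $w_i(\tau)>0$. As in \cite{source}, the total weight $W(\tau)$ is available to everybody and is not charged for. The rank of $v$ is $r_\tau(v)=\sum_{i:v_i<v}w_i(\tau)$.

\begin{definition}
The weights have \emph{drift} $\eta$ if $e^{-\eta}\le w_i(\tau)/w_i(\tau-1)\le e^{\eta}$ for all $i$ and $\tau\ge1$. A protocol is \emph{correct} if, for every input, round $\tau$ and value $v$, the coordinator's estimate after round $\tau$ is within $\eps W(\tau)$ of $r_\tau(v)$ with probability at least $1-\delta$.
\end{definition}

In the \emph{flat model}, each node sends one prefix-free message per round to the coordinator and receives nothing. In the \emph{interactive model}, all parties write on a shared board, whose contents determine who writes next. Both models have fresh public coins in every round. The \emph{cost} is the expected total number of bits on the worst input.

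Logarithms are binary unless written $\ln$, and $0\le\delta\le1/3$. Put $\lambda=\ln(1/\delta)$, with $\lambda=\infty$ for $\delta=0$, and
$$
L=\log\frac1\eta,\qquad
B=\frac{\sqrt{k\min(\lambda,k)}}{\eps},\qquad
M=\frac{\sqrt{k\min(\lambda,kL)}}{\eps},\qquad
s=\frac Bk .
$$
Thus $B$ is the order of the number of items in one summary, by the better of \cite{source} and \cite{xgboost}. Our standing assumption, for a sufficiently large absolute constant $C_0$, is
\begin{equation}\label{eq:A}
\eta\le 1/16,\qquad T\ge 1/\eta,\qquad C_0/\eta\le s\le U. \tag{A}
\end{equation}
Under it, $B\le M\le\sqrt L\,B$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:A}, the least cost of a correct protocol for drift $\eta$ in the flat model is
$$
\Theta\left(\eta T\left(ML+B\log\frac{2U}{s}\right)\right).
$$
\end{theorem}

The upper bound is Theorem~\ref{thm:upper}. The two terms of the lower bound are Theorems~\ref{thm:interactive} and~\ref{thm:flat}.

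\subsection{Basic Encoder}

We first show that a vector of small Euclidean norm can be sent with far less than one bit per coordinate, while every coordinate stays unbiased and has bounded error.

\begin{lemma}\label{lem:encoder}
For integers $n\ge1$ and $\beta\ge0$ there is a public-coin encoding of vectors $d\in\mathbb R^n$ whose decoded output $\hat d$ satisfies $\E[\hat d]=d$ and $\|\hat d-d\|_\infty\le4$. Its length is always
$$
O\big(1+(\beta+1)(\|d\|_2^2+n2^{-\beta})\big).
$$
\end{lemma}

\begin{proof}
Scan the coordinates in order, and close the current group as soon as it has $2^\beta$ coordinates or squared norm at least $1$. At most $\|d\|_2^2+n2^{-\beta}$ groups are closed, and one more may remain at the end. Describe each closed group by a flag and its length, using $\beta+1$ bits, and end the list with a flag.

In each group, round the last coordinate $d_i$ toward zero and send this integer in unary, using $O(1+d_i^2)$ bits. Subtracting it leaves a vector $d'$ on the group with $\|d'\|_\infty\le1$ and $\|d'\|_2^2\le2$. Take public uniform signs $\gamma_i$ and let
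$$
\phi=\operatorname{Im}\prod_i\big(1+\sqrt{-1}\,d_i'\gamma_i\big).
$$
Then $|\phi|\le\prod_i(1+d_i'^2)^{1/2}\le e$, and expanding the product gives $\E[\phi\gamma_i]=d_i'$. Send one bit describing a random $b\in\{-e,e\}$ with $\E[b\mid\gamma]=\phi$. The decoder estimates $d_i'$ by $b\gamma_i$, which is unbiased and has error at most $e+1$.
\end{proof}

\subsection{Prefix Sums}

Let $H=2^h$ with $h\ge1$, and let $m$ be a positive multiple of $H$. In round $\tau=1,\dots,H-1$ a node receives a vector $a(\tau)\in[-3/H,3/H]^m$, which may depend on the coins of earlier rounds. The coordinator wants
$$
G(\tau,i)=\sum_{\tau'\le\tau}\ \sum_{i'\le i}a_{i'}(\tau'),\qquad 0\le i<m.
$$

\begin{lemma}\label{lem:prefix}
There is a one-way protocol that always sends $O(mh)$ bits in total and has the following property. For each fixed $(\tau,i)$, the error of the estimate of $G(\tau,i)$ after round $\tau$ is a sum of martingale differences with deterministic bounds $b_1,b_2,\dots$, where $\sum b_\alpha^2=O(1)$ and $\sum b_\alpha=O(\sqrt h)$.
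\end{lemma}

\begin{proof}
Cut $\{1,\dots,m\}$ into blocks of length $H$. For a dyadic interval $I$ inside a block, with $|I|=2^\ell$ and level $1\le\ell\le h$, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. These vectors are orthogonal, and $\|\chi_I\|_2^2=|I|$. For an interval $K$ of rounds put
$$
d_{I,K}=\sum_{\tau\in K}\langle a(\tau),\chi_I\rangle,\qquad c_I(\tau)=d_{I,(0,\tau]} .
$$
Write $i=(b+\mu)H$ with $b$ an integer and $0\le\mu<1$. The Haar expansion of the indicator of $\{1,\dots,i\}$ gives
\begin{equation}\label{eq:haar}
G(\tau,i)=(1-\mu)G(\tau,bH)+\mu\, G(\tau,(b+1)H)+\sum_{\ell=1}^h\mu_\ell\, c_{I_\ell}(\tau),
\end{equation}
where the level-$\ell$ interval $I_\ell$ and the coefficient $\mu_\ell\in[0,1/2]$ depend only on $i$.

Let $\omega_p=2^{-p/4}/\sqrt h$ for $p\ge0$. The node sends three kinds of messages. Each uses its own fresh coins, and $\zeta$ denotes a uniform number in $[0,1)$.

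\textbf{(1)} In every round it sends $\lfloor G(\tau,bH)+\zeta\rfloor$ for $b=1,\dots,m/H$. It encodes their mixed differences in $b$ and $\tau$, which are integers of absolute value at most $7$.

\textbf{(2)} For each level $\ell$, in every round divisible by $H2^{-\ell}$, it sends $\lfloor c_I(\tau)/\omega_0+\zeta\rfloor$ for all $I$ of that level. It encodes in unary the difference from the previous such number, which is initially $0$.

\textbf{(3)} For each level $\ell$ and each $1\le p\le h-\ell$, whenever a dyadic interval $K$ of $H2^{-\ell-p}$ rounds ends, it sends the vector $(d_{I,K}/\omega_p)_{|I|=2^\ell}$ by Lemma~\ref{lem:encoder} with $\beta=2p$.

To estimate $c_I(\tau)$, the coordinator takes the latest message (2) for $I$. The rounds since then are a disjoint union of dyadic intervals, at most one for each $p\ge1$, and it adds the corresponding estimates from (3). It then applies \eqref{eq:haar}. Every message is unbiased given everything that precedes it. Message (1) contributes an error of at most $1$, and each pair $(\ell,p)$ contributes at most $4\omega_p$. Since $h\sum_p\omega_p^2=O(1)$ and $h\sum_p\omega_p=O(\sqrt h)$, the error is as claimed.

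It remains to count bits. Fix $p\ge0$ and consider the dyadic pairs $(I,K)$ with $|I||K|=H2^{-p}$. There are at most $hm2^p$ of them. By the Cauchy--Schwarz and Bessel inequalities,
\begin{equation}\label{eq:energy}
\sum_{I,K}d_{I,K}^2\le H2^{-p}\sum_\tau\sum_I\frac{\langle a(\tau),\chi_I\rangle^2}{|I|}
\le H2^{-p}\sum_\tau\|a(\tau)\|_2^2\le 9m2^{-p}.
\end{equation}
Messages (1) take $O(m)$ bits. Messages (2) take $O(1+d_{I,K}^2/\omega_0^2)$ bits for each pair with $p=0$, hence $O(mh)$ in all by \eqref{eq:energy}. There are at most $2Hh\le2mh$ messages (3), and their total length is of order at most
$$
mh+\sum_{p\ge1}(2p+1)\left(\frac{9m2^{-p}}{\omega_p^2}+hm2^p4^{-p}\right)=O(mh). \qedhere
$$
\end{proof}

\subsection{Flat Model}

Let $H=2^h$ be the largest power of two not exceeding $1/\eta$. We restart every $H$ rounds, so it suffices to describe one such \emph{epoch}, with rounds numbered $0,\dots,H-1$. Within it,
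\begin{equation}\label{eq:epoch}
w_i(0)/e\le w_i(\tau)\le e\,w_i(0),\qquad |w_i(\tau)-w_i(\tau-1)|\le 3w_i(0)/H .
\end{equation}
Let $W=W(0)$. For a large constant $C_1$, set $t=W/(C_1M)$, $g=\lceil M/B\rceil$ and $u=gt$. Then $W/(C_1B)\le u\le2W/(C_1B)$.

\medskip\noindent\textbf{The protocol}.
\textbf{(1)} In round $0$, node $j$ lays out its items in sorted order, with widths $w_i(0)$, and cuts the line into \emph{buckets} of width $t$. An item that crosses a cut is split into pieces, each of which keeps a fixed fraction of its weight. The node appends empty buckets until their number $m_j$ is a positive multiple of $H$. Each run of $g$ consecutive buckets is a \emph{segment}. The node sends $m_j$ in unary and the first value of each nonempty segment.

\textbf{(2)} It runs Lemma~\ref{lem:prefix} on the increments of its bucket weights, divided by $t$. This is allowed by \eqref{eq:epoch}.

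\textbf{(3)} If $\lambda<k$, it also applies the bucketizer of \cite{source} to the increments in every round. The increment of a piece in round $0$ is its weight. The node lays out the pieces in order, with the absolute increments as widths, and overlays a grid of spacing $u$ with a fresh uniform offset. For each grid point it sends the value, the segment and the sign of the increment of the piece that is hit.

\medskip
Given a query $v$, let $q$ be the number of values from step (1) at node $j$ that are less than $v$. If $q=0$, the local rank is zero. Otherwise it equals
\begin{equation}\label{eq:local}
(q-1)u+t\,G_j(\tau,(q-1)g)+(\text{current weight of the part of segment $q$ below $v$}).
\end{equation}
The coordinator estimates the second term from step (2). If $\lambda<k$, it estimates the third by $u$ times the signed number of samples so far that have segment $q$ and value below $v$. If $\lambda\ge k$, it estimates the third by zero. Finally it sums over the nodes.

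\begin{lemma}\label{lem:mart}
(Azuma--Hoeffding and Freedman Inequalities \cite{freedman})
Let $X$ be a sum of martingale differences. If they have deterministic bounds $b_\alpha$, then $\Prob(|X|\ge x)\le2\exp(-x^2/(2\sum b_\alpha^2))$. If they are bounded by $b$ and their conditional variances always sum to at most $\nu$, then $\Prob(|X|\ge x)\le2\exp(-x^2/(2\nu+2bx/3))$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under \eqref{eq:A}, the protocol always sends $O(\eta T(ML+B\log(2U/s)))$ bits. It is correct even if the weights of each round depend on the coins and messages of all earlier rounds. If $\lambda\ge kL$, it can be made deterministic.
\end{theorem}

\begin{proof}
Fix $\tau$ and $v$, and condition on the history before the epoch and on its initial weights. This fixes $q$ at every node.

By Lemmas~\ref{lem:prefix} and~\ref{lem:mart}, the total error in the second terms of \eqref{eq:local} is $O(t\sqrt{k\lambda})$ with probability at least $1-\delta/2$. It is also $O(tk\sqrt L)$ for every outcome of the coins. The smaller of these bounds is $O(t\eps M)=O(\eps W/C_1)$.

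If $\lambda\ge k$, then $B=k/\eps$, and the third terms total at most $eku=O(\eps W/C_1)$. Suppose that $\lambda<k$. In step (3), the part of segment $q$ below $v$ occupies an interval of some width $z$. Here $z\le u$ in round $0$, and $z\le3u/H$ later. The interval contains at most one grid point, and does so with probability $z/u$. Each round at each node therefore contributes a martingale difference bounded by $2u$, with conditional variance at most $uz$. These variances sum to at most $4ku^2$. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/2$ the error is $O(u(\sqrt{k\lambda}+\lambda))=O(\eps W/C_1)$.

Since $W(\tau)\ge W/e$, a large enough $C_1$ gives correctness. For $\lambda\ge kL$ only the bounds valid for every outcome are needed, so the coins may be fixed.

For the cost, \eqref{eq:A} gives $kH\le B$, so $\sum_jm_j\le W/t+kH=O(M)$. Step (2) thus takes $O(ML)$ bits. A sorted list of $n$ elements from a range of size $R$ takes $O(1+n\log(2+R/n))$ bits. By concavity, $k$ such lists with at most $n$ elements in total, and with ranges of total size $R$, take $O(k+n\log(2+R/n))$ bits. Step (1) has $n=O(B)$ and $R=kU$, and takes $O(M+B\log(2U/s))$ bits.

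In step (3), the values and the segments each form sorted lists, with total ranges $kU$ and $O(B)$. Round $0$ has $O(B)$ samples and takes $O(B\log(2U/s))$ bits. Each later round has at most $3W/(Hu)+k=O(B/H)$ samples and takes $O(\frac BH(L+\log(2U/s)))$ bits. An epoch therefore costs $O(ML+B\log(2U/s))$, and there are $O(\eta T)$ epochs.
\end{proof}

\textbf{Remark}. For $\lambda\le k$ we have $M=B$, and $L\le\log s$ by \eqref{eq:A}. An epoch then costs $O(B\log U)$ bits, as stated in the introduction. The bound \eqref{eq:energy} is where multiplicative drift is used most strongly: all $h$ levels share one budget.

\section{Lower Bounds}

All hard inputs below are chosen in advance, and their total weights $W(\tau)$ do not depend on the random choices. We treat all coins as public.

\subsection{Coupling and Tilting}

The plan is to correlate the signs that the coordinator does not know with perfectly uniform signs. Biasing the uniform signs then moves the rank without changing the coordinator's view.

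\begin{lemma}\label{lem:marton}
(Marton's Inequality \cite{marton})
Let $\xi$ be a random element of $\{\pm1\}^n$ whose relative entropy with respect to the uniform distribution is $K$ nats. Then $\xi$ can be coupled with a uniform $\sigma\in\{\pm1\}^n$ so that their expected Hamming distance is at most $\sqrt{nK/2}$.
\end{lemma}

\begin{lemma}\label{lem:couple}
Let $X_1,\dots,X_k$ be independent given $V$, and let $\xi_j\in\{\pm1\}^n$ be a function of $X_j$. Suppose that $\sum_j(n-\mathsf H(\xi_j\mid V))\le kn/8$, where $\mathsf H$ is entropy in bits. Then there are $\sigma_j\in\{\pm1\}^n$ such that, given $V$, each $\sigma_j$ is uniform and the pairs $(X_j,\sigma_j)$ are independent, and
$$
\sum_j\E\langle\xi_j,\sigma_j\rangle\ge kn/2 .
$$
\end{lemma}

\begin{proof}
For each value of $V$, apply Lemma~\ref{lem:marton} independently to each $\xi_j$. By concavity, the expected total Hamming distance is at most $\sqrt{kn\cdot kn/16}=kn/4$.
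\end{proof}

\begin{lemma}\label{lem:tilt}
There are absolute constants $\delta_0,c_0\in(0,1)$ with the following property. Let $Y$ be a square-integrable random variable with $\E[\Var(Y\mid V)]\le n$, and let $\rho\in\{\pm1\}^n$ be uniform and independent of $V$. Put $Z_\theta=\prod_i(1+\theta\rho_i)$, and suppose that
$$
\E[Y(Z_\theta-1)]\ge\theta n/128\qquad\text{for all }0<\theta\le1 .
$$
If a function of $V$ is within $\Delta$ of $Y$ except with probability $\min(\delta,\delta_0)$, then $\Delta\ge c_0\sqrt{n\min(\lambda,n)}$.
\end{lemma}

\begin{proof}
Decreasing $\delta$ strengthens the conclusion, so assume $\delta\le\delta_0$. Given $V$, let $Y'$ be a copy of $Y$ independent of $(Y,\rho)$. Then $\|Y-Y'\|_2\le\sqrt{2n}$, and $|Y-Y'|\le2\Delta$ outside an event of probability at most $2\delta$. We have $Z_\theta\ge0$ and $\E[Z_\theta\mid V]=1$, so $\E[Y'Z_\theta]=\E[Y]$. Also
$$
\E[Z_\theta^4]=(1+6\theta^2+\theta^4)^n\le e^{6\theta^2n}.
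$$
Take $\theta^2=\min(\lambda,n)/(12n)$. By H\"older's inequality,
$$
\frac{1}{128}\sqrt{\frac{n\min(\lambda,n)}{12}}
\le\E[(Y-Y')Z_\theta]
\le2\Delta+\sqrt{2n}\,e^{\min(\lambda,n)/8}(2\delta)^{1/4}
\le2\Delta+2\sqrt n\,\delta^{1/8}.
$$
This includes the case $\delta=0$. For small enough $\delta_0$, the last term is at most half of the left side.
\end{proof}

Taking the median of a constant number of independent runs reduces any failure probability in $(\delta_0,1/3]$ to $\delta_0$. So, at a constant factor in cost, we assume from now on that protocols fail with probability at most $\min(\delta,\delta_0)$.

\subsection{Hard Tiles}

A \emph{tile} is a $Q\times Q$ array with $Q=4^D$, indexed by a value $x$ and a time $y$ in $\{0,\dots,Q-1\}$. We number their base-$4$ digits in opposite directions:
$$
x=\sum_{\ell=1}^Dx_\ell4^{D-\ell},\qquad y=\sum_{\ell=1}^Dy_\ell4^{\ell-1}.
$$
A \emph{sign array} $\xi$ contains one sign $\xi_\ell(x_{<\ell},y_{>\ell})$ for each $\ell$ and each choice of the indicated digits. It has $DQ/4$ entries. On the digits $0,1,2,3$ define $\psi=(1,1,-1,-1)$ and $\varphi=(-1,1,1,-1)$. For sign arrays $\xi$ and $\sigma$, let
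$$
f_\ell(x,y)=\xi_\ell(x_{<\ell},y_{>\ell})\,\psi(x_\ell)\psi(y_\ell),\qquad
\rho_\ell(x,y)=\sigma_\ell(x_{<\ell},y_{>\ell})\,\varphi(x_\ell)\varphi(y_\ell).
$$
We use two kinds of tile:
\begin{align*}
f^\times&=\operatorname{Im}\prod_\ell\big(1+\sqrt{-1}\,\kappa f_\ell\big), &&\kappa=1/(100\sqrt D),\\
f^+&=\prod_\ell(1+\kappa f_\ell)-1, &&\kappa=1/100 .
\end{align*}
Note that $|f^\times|\le(1+\kappa^2)^{D/2}\le2$ and $f^+\ge-1$. Let $f$ be either one, with its own $\kappa$, and let
$$
F(x,y)=\sum_{x'<x,\ y'<y}f(x',y').
$$

\begin{lemma}\label{lem:tile}
(i) Every row and column of $f$ sums to zero.

(ii) For fixed $(x,y)$ and uniform $\xi$, we have $\E[F]=0$ and $\E[F^2]\le2\kappa^2Q^2D$.

(iii) For fixed $\xi,\sigma$ and $0<\theta\le1$, let $\Psi=\prod_\ell(1+\theta\rho_\ell)$. Then, for uniform $(x,y)$,
$$
\E[F(\Psi-1)]\ge\theta\kappa QD\left(\frac1{16}\cdot\frac{\langle\xi,\sigma\rangle}{DQ/4}-\frac{3\kappa}2\right).
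$$
\end{lemma}

\begin{proof}
Write $f_S=\prod_{\ell\in S}f_\ell$, and similarly $\rho_S$. In both cases $f=\sum_{S\ne\emptyset}c_Sf_S$, with $c_{\{\ell\}}=\kappa$ and $|c_S|\le\kappa^{|S|}$. If $p=\min S$ and $q=\max S$, then
$$
f_S(x,y)=\chi_S(x_{<q},y_{>p})\,\psi(x_q)\psi(y_p)
$$
for some $\pm1$-valued $\chi_S$. Since $\psi$ sums to zero, (i) follows.

Let $F_S$ be the double prefix sum of $f_S$. Complete periods of $\psi$ cancel, so
$$
F_S(x,y)=\chi_S(x_{<q},y_{>p})\,A_q(x)A'_p(y),
$$
where, with $\alpha=(0,1,2,1)$,
$$
A_q(x)=4^{D-q}\alpha(x_q)+\psi(x_q)\sum_{i>q}x_i4^{D-i},\qquad
A'_p(y)=4^{p-1}\alpha(y_p)+\psi(y_p)\sum_{i<p}y_i4^{i-1}.
$$
These lie in $[0,2\cdot4^{D-q}]$ and $[0,2\cdot4^{p-1}]$ respectively. Hence $|F_S|\le Q4^{-(q-p)}$.

For fixed $(x,y)$, $F_S$ is a constant times $\prod_{\ell\in S}\xi_\ell(x_{<\ell},y_{>\ell})$. These products have mean zero and are orthogonal. At most $D2^{z-1}$ sets have $q-p=z\ge1$, so
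$$
\E[F^2]\le Q^2D\Big(\kappa^2+\kappa^4\sum_{z\ge1}2^{z-1}16^{-z}\Big)\le2\kappa^2Q^2D,
$$
which proves (ii).

For (iii), suppose that $q'=\max S'>q$. With all other digits fixed, $F_S$ is an affine function of $x_{q'}$, and $\rho_{S'}$ is a multiple of $\varphi(x_{q'})$. Since $\sum_a\varphi(a)=\sum_aa\varphi(a)=0$, we get $\E[F_S\rho_{S'}]=0$. The same holds if $\min S'<p$, by averaging over $y_{\min S'}$. Therefore
$$
\E[F_S(\Psi-1)]=\E\Big[F_S\Big(\prod_{\ell=p}^q(1+\theta\rho_\ell)-1\Big)\Big].
$$

If $S=\{\ell\}$, the right side is $\theta\,\E[\xi_\ell\sigma_\ell]\,\E[A_\ell\varphi(x_\ell)]\,\E[A'_\ell\varphi(y_\ell)]$, because the three factors involve disjoint digits. The averages of $\alpha\varphi$ and $\psi\varphi$ are $1/2$ and $0$, so this equals $\theta Q\,\E[\xi_\ell\sigma_\ell]/16$. Multiplying by $\kappa$ and summing over $\ell$ gives the main term in (iii).

Now let $q-p=z\ge1$. Every partial product of the factors $1+\theta\rho_\ell$ is nonnegative and has mean $1$. Telescoping gives $\E|\prod_{\ell=p}^q(1+\theta\rho_\ell)-1|\le\theta(z+1)$. All such sets together therefore contribute at most
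$$
\sum_{z\ge1}D2^{z-1}\cdot\kappa^2\cdot Q4^{-z}\cdot\theta(z+1)=\tfrac32\theta\kappa^2QD
$$
in absolute value.
\end{proof}

\begin{lemma}\label{lem:game}
Give each of $k$ nodes $R$ tiles of one kind, all with independent uniform sign arrays. After an interactive protocol ends, choose a tile index and a position $(x,y)$ uniformly, and let $F_j$ be the value of $F(x,y)$ for that tile of node $j$. Suppose that the coordinator estimates $\sum_jF_j$ within
$$
\Delta<2c_0\kappa Q\sqrt{kD\min(\lambda,kD)},
$$
except with probability $\min(\delta,\delta_0)$. Then the expected length of the protocol is at least $kRDQ/32$.
\end{lemma}

\begin{proof}
Let $\xi_j$ collect all $n=RDQ/4$ signs of node $j$, and let $V_0$ consist of the coins and the transcript. For fixed coins, the inputs that produce a given transcript form a product set. So the $\xi_j$ are independent given $V_0$. It follows that $\sum_j(n-\mathsf H(\xi_j\mid V_0))$ is the mutual information between the inputs and the transcript given the coins, and this is at most the expected length.

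Suppose that the expected length is less than $kn/8$, and take $\sigma_1,\dots,\sigma_k$ from Lemma~\ref{lem:couple}. Let $V$ consist of $V_0$, the tile index and $(x,y)$. Define $\rho_{j,\ell}=\rho_\ell(x,y)$ and $\Psi_j$ from the part of $\sigma_j$ that belongs to the chosen tile. Given $V$, these are $kD$ independent uniform signs. Put
$$
Y=\frac1{2\kappa Q}\sum_jF_j,\qquad Z_\theta=\prod_j\Psi_j .
$$
By Lemma~\ref{lem:tile}(ii), $\E[\Var(Y\mid V)]\le\E[Y^2]\le kD$. Given $V$, the pairs $(F_j,\Psi_j)$ are independent and each $\Psi_j$ has mean $1$. So Lemma~\ref{lem:tile}(iii), averaged over tiles and nodes, gives
$$
\E[Y(Z_\theta-1)]=\frac1{2\kappa Q}\sum_j\E[F_j(\Psi_j-1)]
\ge\frac{\theta kD}2\left(\frac1{32}-\frac3{200}\right)\ge\frac{\theta kD}{128}.
$$
Lemma~\ref{lem:tilt}, applied to these $kD$ signs, contradicts the bound on $\Delta$.
\end{proof}

\subsection{Interactive Model}

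For comparison, say that positive weights have \emph{additive drift} $\eta$ if $\sum_i|w_i(\tau)-w_i(\tau-1)|\le\eta W(\tau-1)$ in every round.

\begin{theorem}\label{thm:interactive}
Under \eqref{eq:A}, every correct interactive protocol costs $\Omega(\eta TML)$ for drift $\eta$, and $\Omega(\eta TML^{3/2})$ for additive drift $\eta$. Both bounds hold even if all values are public and each node knows its future weights.
\end{theorem}

\begin{proof}
Use tiles $f^\times$ for the first bound and $f^+$ for the second. Let $D=\lfloor L/4\rfloor$, so that $D\ge L/8$ and $Q\le\eta^{-1/2}$. Set
$$
m=\left\lfloor\frac{c_0\kappa\sqrt D\,\eta M}{7k}\right\rfloor .
$$
Since $\kappa\sqrt D\ge1/100$ and $\eta M/k\ge C_0$, we have $m\ge1$. Also $mQ\le\sqrt\eta\,Ls\le s\le U$.

Every node has one item at each value $0,\dots,mQ-1$. It has an independent tile $f$ for each pair $(b,b')$ with $0\le b<m$ and $0\le b'<\lfloor T/Q\rfloor$. In round $b'Q+y$, its item of value $bQ+x$ has weight
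$$
1+\frac\eta4\sum_{y'<y}f(x,y').
$$
In any remaining rounds all weights are $1$. By Lemma~\ref{lem:tile}(i), the weights return to $1$ at the end of each tile, and the total weight is always $W=kmQ$.

For $f^\times$, the weights stay within $\eta Q/2\le1/8$ of $1$ and move by at most $\eta/2$ per round. So they have drift $\eta$. For $f^+$, the weights are at least $1-\eta Q/4>0$. Moreover $\sum_x|f^+(x,y)|\le2Q$, because $f^+\ge-1$ and $\sum_xf^+(x,y)=0$. So they have additive drift $\eta$.

By Lemma~\ref{lem:tile}(i) again,
$$
r_{b'Q+y}(bQ+x)=k(bQ+x)+\frac\eta4\sum_jF_j(x,y).
$$
A correct protocol thus estimates $\sum_jF_j$ within
$$
\Delta=\frac{4\eps kmQ}{\eta}\le\frac47c_0\kappa Q\sqrt D\,\eps M<2c_0\kappa Q\sqrt{kD\min(\lambda,kD)},
$$
where we used $\eps M\le3\sqrt{k\min(\lambda,kD)}$. By Lemma~\ref{lem:game} with $R=m\lfloor T/Q\rfloor$, its cost is
$$
\Omega(kmDT)=\Omega(\kappa\sqrt D\cdot\eta TML).
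$$
Finally, $\kappa\sqrt D$ is a constant for $f^\times$ and is $\Theta(\sqrt L)$ for $f^+$.
\end{proof}

\textbf{Remark}. When $U=O(s)$, Theorems~\ref{thm:upper} and~\ref{thm:interactive} show that interaction and knowledge of the future save at most a constant factor. They also show that additive drift is then harder by a factor $\Omega(\sqrt L)$. So no protocol that only assumes a small total change of weight can match Theorem~\ref{thm:upper}.

\subsection{Flat Model}

\begin{theorem}\label{thm:flat}
Let $0<\eta\le1$, $T\ge1$ and $C_0\le s\le U$. Every correct protocol for drift $\eta$ in the flat model costs $\Omega(\max(1,\eta T)\,B\log(2U/s))$.
\end{theorem}

\begin{proof}
Let $m=\lfloor c_0s/2\rfloor\ge1$ and $D=\lfloor\log(U/m)\rfloor\ge\frac12\log(2U/s)$. Take $m$ consecutive blocks of $2^D$ values. Let $J=\lceil3/\eta\rceil$ and $\Gamma=\lceil T/J\rceil\ge\max(1,\eta T/4)$.

For each \emph{generation} $0\le g<\Gamma$ and each block $b$, node $j$ has one item in block $b$. Its offset in the block is $X_{j,g,b}\in\{0,1\}^D$, written with the most significant bit first, and its weight is $e^{-\eta|\tau-gJ|}$. These weights have drift $\eta$. In round $gJ$, the other generations weigh at most $2e^{-3}/(1-e^{-3})<1/8$ per node and block. In particular $W(gJ)\le9km/8$.

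Let $X_j$ collect the offsets of node $j$, and let $\Pi_j$ be the concatenation of its messages. Then $\Pi_j$ depends only on $X_j$ and the coins. If all offsets are independent and uniform, the chain rule gives
$$
\sum_{g,b,i}\mathsf I\big(X_{j,g,b,i};\Pi_j\mid X_{j,g,b,<i},\text{coins}\big)\le\E|\Pi_j| .
$$
Suppose that the cost is less than $k\Gamma mD/8$. Then for some $(g,b,i)$ these mutual informations sum over $j$ to at most $k/8$. Fix this triple.

Now change the joint distribution. Draw a uniform $\pi\in\{0,1\}^{i-1}$ and make it the prefix of $X_{j,g,b}$ for every $j$, leaving all other bits independent and uniform. The distribution of each single $X_j$ is unchanged. Let $V$ consist of the coins, $\pi$ and all messages. Given $V$, the $X_j$ are independent, and the law of $X_j$ depends only on the coins, $\pi$ and $\Pi_j$. Let $\xi_j=1$ if $X_{j,g,b,i}=0$, and $\xi_j=-1$ otherwise. Then $\sum_j(1-\mathsf H(\xi_j\mid V))\le k/8$, so Lemma~\ref{lem:couple} supplies signs $\sigma_j$ with $\sum_j\E[\xi_j\sigma_j]\ge k/2$.

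In round $gJ$, query the value with offset $\pi10\cdots0$ in block $b$. Up to a known constant, its rank is $Y=\sum_jY_j$, where $Y_j=\xi_j/2+\nu_j$ and $\nu_j\in[0,1/8]$ is a function of $X_j$ and $\pi$. Thus $\Var(Y\mid V)\le k$. With $\rho_j=\sigma_j$, conditional independence gives
$$
\E[Y(Z_\theta-1)]=\theta\sum_j\E[Y_j\sigma_j]\ge\theta\,(k/4-k/8).
$$
By Lemma~\ref{lem:tilt}, $9\eps km/8\ge c_0\sqrt{k\min(\lambda,k)}=c_0\eps ks$. This contradicts the choice of $m$.
\end{proof}

\textbf{Remark}. Take $T=1$ and $\lambda\le k$. If the flat protocol of \cite{source} lists a value once for each grid point that hits it, its sorted lists take $O(B\log(2U/s))$ bits. Hence, for $C_0\le s\le U$, that protocol is optimal in bits for one summary, and under \eqref{eq:A} any asymptotic gain in the flat model must come from sharing work between rounds.

\subsection{Distributed Tracking Model}

In the model of \cite{yz,hyz}, at most $N$ items of unit weight arrive one by one at $k$ nodes. Each node has a two-way channel to the coordinator, and communication is instantaneous. There is no clock, and a party sends a message only upon receiving an item or a message. At any fixed time, the rank of any fixed value must be estimated within $\eps$ times the current number of items, with probability at least $1-\delta$. Our streams repeat values; ties can be broken by appending identifiers.

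\begin{theorem}\label{thm:tracking}
Let $s=\sqrt{\min(\lambda,k)/k}\,/\eps\ge C_0$ and $N\ge(k/\eps)^{C_0}$. Over a universe of at least $\eps^{-2}$ values, rank tracking requires
$$
\Omega\left(\frac{\sqrt{k\min(\lambda,k\log s)}}{\eps}\,\log^{3/2}s\,\log N\right)
$$
bits in expectation.
\end{theorem}

\begin{proof}
Use tiles $f^+$ with $D=\lfloor\frac14\log s\rfloor$, so that $Q\le\sqrt s$, and let
$$
m=\left\lfloor\frac{c_0\sqrt{kD\min(\lambda,kD)}}{200\,\eps kQ}\right\rfloor\ge\left\lfloor\frac{c_0\sqrt s}{200}\right\rfloor .
$$
Since $s\le1/\eps$, we have $mQ\le Ds\le\eps^{-2}$.

The stream has phases $g=0,\dots,\Gamma-1$, each with $Q$ steps. Every node has an independent tile for each phase $g$ and each $0\le b<m$. In step $y$ of phase $g$ the nodes take turns, each receiving one batch. The batch contains $2^g100^D(1+f^+(x,y))$ copies of each value $bQ+x$, where $f^+$ is the node's tile for $(g,b)$. This number equals $2^g\prod_\ell(100+f_\ell(x,y))$, a positive integer.

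By Lemma~\ref{lem:tile}(i), the batch sizes do not depend on the tiles, and a complete phase gives each node $2^g100^DQ$ copies of each value. So at most $2^{g+1}100^DkmQ^2$ items have arrived by the end of phase $g$. As $100^DkmQ^2\le(k/\eps)^{O(1)}$, we can take $\Gamma=\Omega(\log N)$.

Just before step $y$ of phase $g$, the rank of $bQ+x$ is a known number plus $2^g100^D\sum_jF_j(x,y)$. The protocol therefore estimates $\sum_jF_j$ within
$$
\Delta=2\eps kmQ^2\le c_0\kappa Q\sqrt{kD\min(\lambda,kD)} .
$$

We simulate the protocol on a shared board, making all messages self-delimiting at a constant factor in length. During its batch, a node writes a flag before each message and a marker at the end of the batch. The coordinator has no input, so its actions are determined by the board and the coins. A node that it contacts writes its reply, or one bit for no reply. If the protocol uses $C$ bits, the simulation uses $O(C+k\Gamma Q)$, and the board determines the coordinator's state before every step.

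Lemma~\ref{lem:game} with $R=m\Gamma$ now gives $C+k\Gamma Q=\Omega(km\Gamma DQ)$. For large $C_0$, $m$ is large enough that the second term on the left can be absorbed. Substituting $m$ completes the proof.
\end{proof}

\textbf{Remark}. For constant $\delta$ we have $s=\Theta(1/(\eps\sqrt k))$, and for $\delta=0$ we have $s=1/\eps$. These two cases give the tracking bounds stated in the introduction.

\begin{thebibliography}{99}

\bibitem{xgboost} T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. In \emph{KDD}, 2016.

\bibitem{source} Z. Huang and K. Yi. Communication-efficient weighted sampling and quantile summary for GBDT. arXiv:1909.07633, 2019.

\bibitem{sensor} Z. Huang, L. Wang, K. Yi, and Y. Liu. Sampling based algorithms for quantile computation in sensor networks. In \emph{SIGMOD}, 2011.

\bibitem{wz} D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.

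\bibitem{yz} K. Yi and Q. Zhang. Optimal tracking of distributed heavy hitters and quantiles. In \emph{PODS}, 2009.

\bibitem{hyz} Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. In \emph{PODS}, 2012.

\bibitem{tem95} V. N. Temlyakov. An inequality for trigonometric polynomials and its application for estimating the entropy numbers. \emph{Journal of Complexity}, 11, 1995.

\bibitem{tem98} V. N. Temlyakov. On two problems in the multivariate approximation. \emph{East Journal on Approximations}, 4, 1998.

\bibitem{talagrand} M. Talagrand. The small ball problem for the Brownian sheet. \emph{Annals of Probability}, 22, 1994.

\bibitem{bf} D. Bilyk and N. Feldheim. The two-dimensional small ball inequality and binary nets. arXiv:1511.07326, 2015.

\bibitem{weiyi} Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy. arXiv:1207.4382. Preliminary version in \emph{SODA}, 2013.

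\bibitem{bgl} R. Blei, F. Gao, and W. V. Li. Metric entropy of high dimensional distributions. \emph{Proceedings of the AMS}, 135, 2007.

\bibitem{halasz} G. Hal\'asz. On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, vol.~2, 1981.

\bibitem{djw} J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.

\bibitem{sz} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proceedings of the National Academy of Sciences}, 33, 1947.

\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57, 1998.

\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.

\bibitem{marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Annals of Probability}, 24, 1996.

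\end{thebibliography}
\end{document}
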